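# Error Growth in Gauss Elimination for Positive Definite Systems Under the Best Order of the Unknowns

Claude

*Autonomous unpublished manuscript*

When a symmetric positive definite system $Ax=k$ of $n\ge2$ equations is solved by Gauss elimination in exact arithmetic, each step yields an estimate of the solution. It is shown that the unknowns can be ordered so that the squared length of the error never exceeds $2(n-1)$ times its initial value, and that no factor below $n-1$ serves for all systems. More generally, factors $\gamma_1,\dots,\gamma_{n-1}$ prescribed for the individual steps can be met for every system if $\sum 1/\min(\gamma_1,\dots,\gamma_i)\le 1/5$, and cannot if this sum exceeds 2. The order depends on the solution. An application is made to nested quadrature formulas.

## 1. Introduction

Hestenes and Stiefel[1] treated Gauss elimination and the method of conjugate gradients as two methods of conjugate directions. Both reduce the error in the metric of $A$ at each step. They differ in the ordinary length of the error vector. Under conjugate gradients this length always decreases. Under elimination it can increase at every step but the last, as section 13 of their paper shows. They remark there that the example may lose this property when the unknowns are taken in another order.

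This suggests a question. *How much growth of the error remains when the order of elimination is chosen as well as possible?*

For a fixed order there is no bound independent of $A$. For the usual order, in which the largest diagonal element is the pivot, the growth can be exponential in $n$ (section 8). For the best order we obtain the following answer, in which "factor" means the ratio of the squared error to the initial squared error.

(a) Every symmetric positive definite system has an order in which no factor exceeds $2(n-1)$. This bound is within a factor 2 of the truth.

(b) At any one prescribed step $i$, the factor that can be guaranteed is of the order of $n-i$.

(c) These bounds cannot all be guaranteed in the same order. The price of meeting them simultaneously is a multiplier of the exact order $\log n$.

(d) For a positive nondecreasing function $\varphi$, factors $C\varphi(n-i)$, with some $C$ independent of $n$, can be guaranteed if and only if $\sum 1/\varphi(t)$ converges.

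All four statements follow, apart from the constant in (a), from a single criterion for arbitrary sequences of factors. The condition number of $A$ does not enter.

Two limitations should be noted. The best constants are not determined. Moreover, the order is constructed from the solution, so that it is not a pivoting rule for finding an unknown solution. Section 8 shows that the matrix alone does not suffice for (b) and (d). The construction is usable when the solution is known and the estimates are what is wanted, as in the reduction of a quadrature formula to fewer nodes (section 9).

The closest earlier results known to us select a subset of one prescribed size. A principal submatrix of order $i$ with locally maximal determinant, as in the work of Gu and Eisenstat,[2] gives the factor $1+i(n-i)$ at step $i$. Mean square bounds for subsets of a fixed size are obtained by volume sampling.[3] The subsets chosen for different $i$ need not be nested, and (c) shows that nesting has a real cost. The literature on growth in elimination[4] concerns a different quantity, the size of the elements of the reduced matrices.

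Two ingredients of the proof are borrowed. The first is Carathéodory's device of moving along a null vector until a coordinate vanishes. Backward constructions of this kind have been used to order vectors and to form nested quadrature formulas.[5] The second is the fact that a matrix-weighted mean of two points lies in an ellipsoid having them as ends of a diameter.[6] A positive definite matrix has no null vector, and the new step is the identity (4:1), which permits the first device to be used nevertheless.

[1] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, J. Research NBS **49**, 409 (1952). For this view of elimination they refer to Fox, Huskey, and Wilkinson (1948).

[2] M. Gu and S. C. Eisenstat, SIAM J. Sci. Comput. **17**, 848 (1996). See also A. Damle, S. Glas, A. Townsend, and A. Yu, How to reveal the rank of a matrix?, arXiv:2405.04330.

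[3] H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, arXiv:1201.0127; M. Dereziński and M. K. Warmuth, Reverse iterative volume sampling for linear regression, J. Machine Learning Research **19** (2018).

[4] See R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.

[5] V. S. Grinberg and S. V. Sevast'yanov, Value of the Steinitz constant, Functional Anal. Appl. **14** (1980); L. van den Bos, B. Koren, and R. Dwight, Non-intrusive uncertainty quantification using reduced cubature rules, J. Comput. Phys. **332** (2017).

[6] G. Chamberlain and E. E. Leamer, Matrix weighted averages and posterior bounds, J. Roy. Statist. Soc. B **38** (1976).

## 2. Notations and Terminology

The matrix $A$ is always real, symmetric and positive definite, and arithmetic is exact. We write $(x,y)$ for the scalar product, $|x|$ for the length, and $e_1,\dots,e_n$ for the coordinate vectors. The solution of $Ax=k$ is $h$, with components $h_j$. The *error function* is

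$$f(x)=(h-x,A(h-x)).$$

A translation reduces any initial estimate to $x_0=0$. We suppose this done, and we suppose that $h\ne0$.

For a set $S$ of indices, $E(S)$ is the space spanned by the $e_j$ with $j\in S$, and $x_S$ is the point of $E(S)$ at which $f$ is least. An *order* is a permutation $j_1,\dots,j_n$, applied to unknowns and equations alike. Put $S_i=\{j_1,\dots,j_i\}$. The $i$th *estimate* of the elimination method in this order is $x_i=x_{S_i}$ (Hestenes and Stiefel, theorem 4:3 and section 12). It solves the first $i$ equations for the first $i$ unknowns, the others being zero. Its *error vector* is $y_i=h-x_i$.

Let $n\ge 2$. A sequence of positive numbers $\gamma_1,\dots,\gamma_{n-1}$ is called *attainable* if every system of $n$ equations has an order in which

$$|y_i|^2\le\gamma_i|y_0|^2\qquad(i=1,\dots,n-1). \tag{2:1}$$

With any such sequence, attainable or not, we associate the numbers

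$$\gamma_i^*=\min(\gamma_1,\dots,\gamma_i),\qquad \sigma=\sum_{i=1}^{n-1}\frac1{\gamma_i^*}. \tag{2:2}$$

We shall use a second symmetric positive definite matrix $G$, and write $\langle x,y\rangle=(x,Gy)$ and $\|x\|^2=\langle x,x\rangle$.

A *coordinate simplex* is the convex hull $\Delta$ of points $0,t_1e_1,\dots,t_ne_n$, where the $t_j$ are nonzero numbers of either sign. In terms of $\alpha_j(z)=(z,e_j)/t_j$, it is described by

$$\alpha_j(z)\ge0\quad(j=1,\dots,n),\qquad \sum_j\alpha_j(z)\le1. \tag{2:3}$$

## 3. A Routine for Ordering the Unknowns

The routine determines the unknowns from the last to the first. It carries along auxiliary points $z_n,\dots,z_0$, which are in general different from the estimates.

*Initial step.* Choose $G$ and a coordinate simplex $\Delta$ containing $h$. Put $S_n=\{1,\dots,n\}$, $z_n=h$, and $\mu_{n+1}=0$.

*General routine.* Let $m\ge1$, and suppose that $S_m$ and a point $z_m$ of $\Delta\cap E(S_m)$ are known. Compute

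$$\mu_m=\min\left\{\frac{(u,Au)}{\|u\|^2}:\ u\in E(S_m),\ u\ne0\right\}. \tag{3:1a}$$

Take a minimizing vector $u_m$, with its sign chosen so that $\sum_j\alpha_j(u_m)\le0$. At least one $\alpha_j(u_m)$ is then negative. Let $j_m$ be an index giving the minimum in

$$\theta_m=\min\left\{-\frac{\alpha_j(z_m)}{\alpha_j(u_m)}:\ \alpha_j(u_m)<0\right\}, \tag{3:1b}$$

and put

$$z_{m-1}=z_m+\theta_mu_m,\qquad S_{m-1}=S_m\setminus\{j_m\}. \tag{3:1c}$$

Here $j_m\in S_m$ and $\theta_m\ge0$. The point $z_{m-1}$ satisfies (2:3), and its $j_m$th component is zero. It therefore lies in $\Delta\cap E(S_{m-1})$, and the routine can be repeated. The result is an order $j_1,\dots,j_n$. Since the spaces $E(S_m)$ are nested,

$$0=\mu_{n+1}<\mu_n\le\mu_{n-1}\le\dots\le\mu_1. \tag{3:2}$$

Suitable choices of $G$ and $\Delta$ give the affirmative parts of the two principal theorems.

**Theorem 3:1.** *The constant sequence $\gamma_i=2(n-1)$ is attainable. No constant sequence with value less than $n-1$ is attainable.*

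**Theorem 3:2.** *For any positive numbers $\gamma_1,\dots,\gamma_{n-1}$, the sequence $5\sigma\gamma_i^*$ is attainable. In particular, the sequence $\gamma_i$ is attainable if $\sigma\le1/5$. It is not attainable if $\sigma>2$, or if $\gamma_i<n-i$ for some $i$.*

The affirmative parts are proved in sections 4 to 6, and the negative parts in section 7.

Statements (b), (c) and (d) of the introduction are obtained as follows.

For (b), take $\gamma_i=1$ at the prescribed step and let all other terms tend to infinity. Then $\sigma\to n-i$. As there are only finitely many orders, one of them has $|y_i|^2\le5(n-i)|y_0|^2$. The first example in the proof of theorem 7:2 shows that no factor below $n-i$ can be guaranteed at that step.

For (c), take $\gamma_i=C(n-i)$ and put $H=1+\frac12+\dots+\frac1{n-1}$. The sequence is attainable if $C\ge5H$, and is not attainable if $C<H/2$.

For (d), take $\gamma_i=C\varphi(n-i)$, so that $\sigma=C^{-1}\sum_{t<n}1/\varphi(t)$.

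## 4. Basic Relations in the Ordering Routine

Throughout this section the order is the one given by (3:1). Put

$$Q_m(v)=(v,Av)-\mu_m\|v\|^2.$$

For $m\le n$ this quadratic form is nonnegative on $E(S_m)$ and vanishes at $u_m$. Consequently $Q_m(v+\theta u_m)=Q_m(v)$ for every $v$ in $E(S_m)$ and every $\theta$.

**Theorem 4:1.** *For $0\le i\le n$ and every $x$ in $E(S_i)$,*

$$f(x)=Q_{i+1}(x-z_i)+\sum_{m=i+1}^n(\mu_m-\mu_{m+1})\|x-z_m\|^2. \tag{4:1}$$

For $i=n$ this is the definition of $f$. Suppose that it holds for some $i\ge1$. If $x$ is in $E(S_i)$, then

$$\begin{aligned}Q_{i+1}(x-z_i)&=Q_i(x-z_i)+(\mu_i-\mu_{i+1})\|x-z_i\|^2\\&=Q_i(x-z_{i-1})+(\mu_i-\mu_{i+1})\|x-z_i\|^2,\end{aligned}$$

because $z_{i-1}-z_i$ is a multiple of $u_i$. Since $E(S_{i-1})$ is contained in $E(S_i)$, the formula holds for $i-1$, and the theorem follows by descending induction.

Now fix $i$ with $0\le i\le n-1$, and put

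$$c_m=\frac{\mu_m-\mu_{m+1}}{\mu_{i+1}}\quad(i<m\le n),\qquad \bar z_i=\sum_{m>i}c_mz_m. \tag{4:2}$$

By (3:2) the $c_m$ are nonnegative and have the sum 1. Thus $\bar z_i$ lies in $\Delta$.

**Theorem 4:2.** *In the metric of $G$, the estimate $x_i$ lies in the closed ball having the segment from $z_i$ to $\bar z_i$ as a diameter. For every point $w$,*

$$\|x_i-w\|^2\le\|z_i-w\|^2+\|\bar z_i-w\|^2. \tag{4:3}$$

*Moreover, if $d$ is the diameter of $\Delta$ in this metric,*

$$f(x_i)\le\mu_{i+1}d^2. \tag{4:4}$$

The point $x_i$ minimizes (4:1) on $E(S_i)$. The derivative of (4:1) at $x_i$ in the direction $x_i-z_i$ is therefore zero, which gives

$$Q_{i+1}(x_i-z_i)=-\mu_{i+1}\langle x_i-\bar z_i,\ x_i-z_i\rangle. \tag{4:5}$$

The left side is nonnegative, since $x_i-z_i$ lies in $E(S_{i+1})$. Hence $\langle x_i-\bar z_i,x_i-z_i\rangle\le0$, and this is the inequality defining the ball.

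With $v=z_i-w$ and $\bar v=\bar z_i-w$, it follows that

$$\|x_i-w\|\le\tfrac12\|v+\bar v\|+\tfrac12\|v-\bar v\|\le\left(\|v\|^2+\|\bar v\|^2\right)^{1/2},$$

by the Cauchy-Schwarz inequality and the parallelogram law. This is (4:3). Finally, (4:1) gives

$$f(x_i)\le f(z_i)=\mu_{i+1}\sum c_m\|z_i-z_m\|^2\le\mu_{i+1}d^2,$$

which completes the proof.

The estimates are thus confined to a region depending only on $\Delta$ and $G$, however ill conditioned $A$ may be. For theorem 3:2 we need a bound that combines the distance with the error function.

**Theorem 4:3.** *If $\|z-h\|\le r$ for every $z$ in $\Delta$, then*

$$\|y_i\|^2\le2r^2,\qquad \|y_i\|^2+\frac{f(x_i)}{\mu_{i+1}}\le5r^2. \tag{4:6}$$

The first inequality is (4:3) with $w=h$. For the second, write $x,z,\bar z,\mu$ for $x_i,z_i,\bar z_i,\mu_{i+1}$. Doubling the nonnegative first term of (4:1) and using (4:5), we find

$$\begin{aligned}\frac{f(x)}{\mu}&\le\sum c_m\left[\|x-z_m\|^2-2\langle x-z_m,x-z\rangle\right]\\&=\sum c_m\,\langle x-z_m,\ 2(z-h)-(x-h)-(z_m-h)\rangle\\&=2\langle x-\bar z,z-h\rangle-\|x-h\|^2+\sum c_m\|z_m-h\|^2.\end{aligned}$$

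By theorem 4:2, $\|x-\bar z\|\le\|z-\bar z\|\le2r$. The first term of the last line is therefore at most $4r^2$. The final sum is at most $r^2$, and (4:6) is proved.

## 5. Choice of the Simplex

We wish to make $r$ in theorem 4:3 small. Let $n\ge2$. Denote the trace of $G$ by $T$ and its least eigenvalue by $\eta$, and put $\tau=T-\eta$.

**Theorem 5:1.** *If $r>0$ and $r^2>\tau|h|^2$, there is a coordinate simplex that contains $h$ and on which $\|z-h\|\le r$.*

We may suppose that $|h|=1$. All eigenvalues of $G$ lie between $\eta$ and $\tau$. With $q=\|h\|^2$, this implies that $\rho=r^2-q$ is positive. It also implies that $(G-\eta I)(\tau I-G)$ is nonnegative, so that

$$|Gh|^2\le Tq-\eta\tau. \tag{5:1}$$

Choose signs $s_j=\pm1$ with $s_jh_j=|h_j|$, and put $\beta_j=s_j(Gh,e_j)$. Let $b_j$ be the positive root of

$$G_{jj}b^2-2\beta_jb-\rho=0,$$

and take $t_j=s_jb_j$. Then $\|t_je_j-h\|^2=q+\rho=r^2$, while $\|0-h\|^2=q<r^2$. By convexity the whole simplex is within the distance $r$ of $h$.

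It remains to verify (2:3) for $h$. We have

$$\alpha_j(h)=\frac{|h_j|}{b_j}=|h_j|\,\frac{(\beta_j^2+\rho G_{jj})^{1/2}-\beta_j}{\rho}\ge0.$$

Since $\sum|h_j|\beta_j=q$ and $\sum\beta_j^2=|Gh|^2$, the Cauchy-Schwarz inequality gives

$$\sum_j\alpha_j(h)\le\frac{(|Gh|^2+\rho T)^{1/2}-q}{\rho}. \tag{5:2}$$

By (5:1),

$$|Gh|^2+\rho T\le Tr^2-\eta\tau=r^4-(r^2-\eta)(r^2-\tau)\le r^4.$$

The right side of (5:2) is therefore at most $(r^2-q)/\rho=1$, and the theorem is proved.

## 6. Bounds for the Estimates

We now make three choices of $G$ and $\Delta$. In the first two, theorem 5:1 supplies an order for each $r^2>\tau|h|^2$. One order occurs for values of $r^2$ arbitrarily near $\tau|h|^2$, because the number of orders is finite. In the final bound on $|y_i|$ we may therefore put $r^2=\tau|h|^2$.

**Theorem 6:1.** *Every system with $n\ge2$ has an order in which $|y_i|^2\le2(n-1)|y_0|^2$ for all $i$.*

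Take $G=I$, so that $\tau=n-1$, and apply the first inequality of (4:6).

**Theorem 6:2.** *Given positive numbers $\gamma_1,\dots,\gamma_{n-1}$, every system has an order in which*

$$|y_i|^2\le5\sigma\gamma_i^*|y_0|^2\qquad(i=1,\dots,n-1). \tag{6:1}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $v_1,\dots,v_n$. Put $\gamma_0^*=\gamma_1^*$, and define $G$ by

$$\|y\|^2=\sum_{j=1}^n\frac{(y,v_j)^2}{\gamma_{j-1}^*}. \tag{6:2}$$

The least eigenvalue of $G$ is $1/\gamma_0^*$, and hence $\tau=\sigma$. Apply the routine with the simplex of theorem 5:1.

Fix $i$. The space $E(S_{i+1})$ has dimension $i+1$, and the span of $v_{i+1},\dots,v_n$ has dimension $n-i$. They have a vector $u\ne0$ in common. For this vector $(u,Au)\le\lambda_{i+1}|u|^2$. Also $|u|^2\le\gamma_i^*\|u\|^2$, because $\gamma_{j-1}^*\le\gamma_i^*$ for $j>i$. It follows from (3:1a) that

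$$\mu_{i+1}\le\lambda_{i+1}\gamma_i^*. \tag{6:3}$$

Now divide the components of $y_i$ into two groups. By (6:2) and (6:3),

$$\sum_{j>i}(y_i,v_j)^2\le\gamma_i^*\|y_i\|^2,\qquad \sum_{j\le i}(y_i,v_j)^2\le\frac{f(x_i)}{\lambda_{i+1}}\le\gamma_i^*\frac{f(x_i)}{\mu_{i+1}}.$$

Adding these and using (4:6), we obtain $|y_i|^2\le5\gamma_i^*r^2$ for all $i$ in the same order. This proves (6:1).

The third choice gives a bound in which $n$ does not appear.

**Theorem 6:3.** *If $\sum|h_j|\le1$, there is an order in which*

$$|x_i|^2\le2\quad(0\le i\le n),\qquad f(x_i)\le2\mu_{i+1}\quad(0\le i<n), \tag{6:4}$$

*where $\mu_{i+1}$ is the least eigenvalue of the principal submatrix belonging to the first $i+1$ unknowns.*

Take $G=I$ and $t_j=\pm1$, with the signs of the $h_j$. The simplex contains $h$, lies in the unit ball, and has diameter at most $\sqrt2$. For $i<n$ the result is (4:3) with $w=0$, together with (4:4). For $i=n$ we have $|x_n|=|h|\le1$.

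## 7. An Example in Which Every Order Fails

In the following system, an unknown that is taken too early makes the error large, by an amount that we are free to distribute among the unknowns.

**Theorem 7:1.** *Let $p_1,\dots,p_n$ be positive numbers with sum 1, and let $\delta>0$. There is a symmetric positive definite system such that, for every set $S$ of $i$ indices with $1\le i\le n-1$,*

$$\frac{|h-x_S|^2}{|h|^2}>\frac1{p_1+\dots+p_i}-1-\delta\qquad\text{if } S=\{1,\dots,i\}, \tag{7:1a}$$

$$\frac{|h-x_S|^2}{|h|^2}>\frac1{p_j}-1-\delta\qquad\text{if } j\in S \text{ and } j>i. \tag{7:1b}$$

The construction has three parts. We first define a limiting system, then perturb it, and finally realize it by a positive definite matrix.

*The limiting system.* Let $a$ be the unit vector with components $a_j=\sqrt{p_j}$. Let $W_i$ be spanned by $a$ and by those vectors of $E(\{1,\dots,i\})$ that are orthogonal to $a$. These spaces are nested, and $W_i$ has dimension $i$. Choose a basis $q_1^0,\dots,q_n^0$ whose first $i$ vectors span $W_i$ for each $i$.

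For vectors $h,q_1,\dots,q_n$ and a set $S$ of $i$ indices, consider the $i$ equations

$$(q_m,h-x)=0\quad(m=1,\dots,i),\qquad x\in E(S). \tag{7:2}$$

When $h=a$ and $q_m=q_m^0$, they say that $(a,x)=1$ and that the first $i$ components of $x$ are proportional to those of $a$.

Call $S$ *regular* if it omits at most one of the indices $1,\dots,i$. For such a set the solution is unique. If $S=\{1,\dots,i\}$, it is

$$x=\frac{a_1e_1+\dots+a_ie_i}{p_1+\dots+p_i},\qquad |a-x|^2=\frac1{p_1+\dots+p_i}-1.$$

If $S$ omits exactly one of $1,\dots,i$, the factor of proportionality is zero. The set then contains a single index $j>i$, and

$$x=\frac{e_j}{a_j},\qquad |a-x|^2=\frac1{p_j}-1.$$

*The perturbation.* For regular sets, the solution of (7:2) depends continuously on $h$ and the $q_m$ near these values. Hence, for $h$ near $a$ and $q_m$ near $q_m^0$, it satisfies the inequalities (7:1), with $x$ in place of $x_S$. Fix such an $h$ for which the ratios $h_j/a_j$ are all different.

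Let the $q_m$ tend to the $q_m^0$ through bases for which all the systems (7:2) are nonsingular. This is possible because only the zeros of finitely many nonzero polynomials are to be avoided.

Suppose that $S$ is not regular, and omits two indices $l,l'\le i$. The vector $w^0=a_{l'}e_l-a_le_{l'}$ lies in $W_i$ and is orthogonal to $E(S)$. By the choice of $h$, $(w^0,h)\ne0$. Express $w^0$ in terms of $q_1^0,\dots,q_i^0$, and let $w$ be the same combination of $q_1,\dots,q_i$. The solution $x$ of (7:2) satisfies

$$(w-w^0,x)=(w,x)=(w,h)\longrightarrow(w^0,h)\ne0.$$

Since $w-w^0\to0$, we conclude that $|x|\to\infty$. We may therefore fix a basis $q_1,\dots,q_n$ for which all the systems (7:2) are nonsingular and all their solutions satisfy (7:1).

*The matrix.* For $0<\epsilon<1$ define

$$(v,Av)=\sum_{m=1}^n\epsilon^m(q_m,v)^2,\qquad k=Ah.$$

This matrix is positive definite. If $x$ solves (7:2), then $f(x_S)\le f(x)=O(\epsilon^{i+1})$. Hence $(q_m,h-x_S)^2=O(\epsilon)$ for $m\le i$. Because (7:2) is nonsingular, $x_S\to x$ as $\epsilon\to0$. The finitely many strict inequalities (7:1) therefore hold for small $\epsilon$, and the theorem is proved.

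**Theorem 7:2.** *Every attainable sequence satisfies*

$$\gamma_i\ge n-i\quad(i=1,\dots,n-1),\qquad \frac1{1+\gamma_1}+\sum_{i=1}^{n-1}\frac1{1+\gamma_i^*}\le1. \tag{7:3}$$

For the first assertion, choose the $p_j$ so that

$$p_1+\dots+p_i=p_{i+1}=\dots=p_n=\frac1{n-i+1}.$$

In the system of theorem 7:1, every order then has $|y_i|^2>(n-i-\delta)|y_0|^2$, and $\delta$ is arbitrary.

If the second assertion were false, we could choose positive $p_j$ with sum 1, and then $\delta>0$, such that

$$\frac1{p_1}-1-\delta>\gamma_1,\qquad \frac1{p_j}-1-\delta>\gamma_{j-1}^*\quad(j=2,\dots,n).$$

Consider any order for the resulting system, and let $j$ be its first unknown. If $j=1$, then (2:1) fails at the first step, by (7:1a). If $j>1$, choose $i\le j-1$ with $\gamma_i=\gamma_{j-1}^*$. The set $S_i$ contains $j>i$, and (2:1) fails at step $i$, by (7:1b). Thus the sequence is not attainable, and (7:3) is proved.

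The inequality $\gamma_1\ge n-1$ completes the proof of theorem 3:1. Moreover, (7:3) gives $\gamma_i^*\ge1$, so that $1/\gamma_i^*\le2/(1+\gamma_i^*)$ and $\sigma\le2$. This completes the proof of theorem 3:2.

## 8. Orders Determined by the Matrix Alone

The following examples show that simpler rules do not give theorem 3:2.

I. *The largest diagonal element as pivot.* We use a matrix of Kahan's type.[7] Let $0<c<1$, and let $U$ be upper triangular with ones on the diagonal and $-c$ above it. Put $R=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{n-1})\,U$ and $A=R^TR$.

After $i-1$ steps in the natural order, the first diagonal element of the reduced matrix is $\epsilon^{2i-2}$. The others are $\epsilon^{2i-2}(c^2+O(\epsilon^2))$. For small $\epsilon$ the rule therefore selects the natural order.

Take $h=e_n$. The first $n-1$ components of $Ay_{n-1}$ vanish, and the last component of $y_{n-1}$ is 1. Hence $Uy_{n-1}=e_n$, and the first component of $y_{n-1}$ is $c(1+c)^{n-2}$. Since $|y_0|=1$, the error has grown exponentially.

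II. *Any rule that ignores $k$.* Let $A^{-1}=J+\epsilon I$, where all elements of $J$ are 1. Whatever order the rule assigns to $A$, let $j$ be its last unknown and take $h=e_j$. Then $y_{n-1}=A^{-1}e_j/(1+\epsilon)$, so that $|y_{n-1}|^2/|y_0|^2\to n$ as $\epsilon\to0$. An order adapted to $h$ keeps this factor at most 5.

[7] W. Kahan, Numerical linear algebra, Canad. Math. Bull. **9**, 757 (1966).

## 9. Connections With Mechanical Quadrature

Let $X$ be a compact metric space, and let $\xi\mapsto\phi(\xi)$ be a continuous map of $X$ into a real Hilbert space. Let $\nu$ be a signed Borel measure of total variation at most 1, and put $b=\int\phi\,d\nu$. For nodes $\xi_1,\dots,\xi_i$ with independent vectors $\phi(\xi_j)$, write the orthogonal projection of $b$ on their span as

$$b_i=w_{i1}\phi(\xi_1)+\dots+w_{ii}\phi(\xi_i),\qquad b_0=0. \tag{9:1}$$

When $\phi(\xi)=K(\cdot,\xi)$ for a continuous reproducing kernel $K$, the $w_{ij}$ are the optimal quadrature weights for these nodes. The number $|b-b_i|$ is then the greatest error of the formula on the unit ball.

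These weights may be large and of both signs. Bounds are known for Sobolev kernels with well distributed nodes, and positivity is known for totally positive kernels on an interval with locally optimal nodes.[8] The next theorem needs no assumption on the kernel beyond continuity, and its formulas are nested.

**Theorem 9:1.** *There is a finite or infinite sequence of nodes $\xi_1,\xi_2,\dots$, with independent vectors $\phi(\xi_j)$, such that*

$$w_{i1}^2+\dots+w_{ii}^2\le2\qquad\text{for every } i. \tag{9:2}$$

*If the sequence is finite, its last projection is $b$. If it is infinite, $b_i\to b$.*

The case $b=0$ is trivial. Otherwise $b$ is the limit of a sequence of nonzero finite sums $\sum h_j\phi(\zeta_j)$ with $\sum|h_j|\le1$. We may suppose that the vectors in each sum are independent. Indeed, if the vectors with nonzero coefficients are dependent, we move the coefficients along a linear relation, in a sense that does not increase $\sum|h_j|$, until one of them vanishes.

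For each sum let $A$ be the Gram matrix of its vectors, and order its nodes by theorem 6:3. The nonzero components of $x_i$ are then the coefficients of the projection of that sum on its first $i$ vectors, and $f(x_i)$ is the squared error of this projection.

Suppose that, along a subsequence of the sums, the first $i$ nodes converge to points $\xi_1,\dots,\xi_i$ with independent vectors. For $i=0$ this requires nothing. The coefficients converge to the $w_{ij}$, so that (9:2) follows from (6:4). Also $f(x_i)\to|b-b_i|^2$. If $b_i=b$, we stop.

If $b_i\ne b$, the sums eventually have more than $i$ nodes. Along a further subsequence their $(i+1)$st nodes converge to a point $\xi_{i+1}$. By (6:4), the least eigenvalue of the Gram matrix of $\phi(\xi_1),\dots,\phi(\xi_{i+1})$ is at least $\frac12|b-b_i|^2$. These vectors are thus independent, and the induction continues.

Applying the same eigenvalue bound to a difference of two coordinate vectors, we obtain

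$$|b-b_i|\le\min_{j<l\le i+1}|\phi(\xi_j)-\phi(\xi_l)|.$$

If the sequence is infinite, the right side tends to zero because $\phi(X)$ is compact. This proves the theorem.

Thus, if the values of the integrand carry independent errors of equal variance, none of these formulas multiplies that variance by more than 2.

[8] See T. Karvonen, M. Kanagawa, and S. Särkkä, On the positivity and magnitudes of Bayesian quadrature weights, arXiv:1812.08509, and the work reviewed there.

## 10. Numerical Illustration

Hestenes and Stiefel illustrated the growth of the error with the system

$$A=\begin{pmatrix}1&2&-1&1\\2&5&0&2\\-1&0&6&0\\1&2&0&3\end{pmatrix},\qquad k=(3,9,5,6),\qquad h=(1,1,1,1).$$

Take $G=I$ and the simplex with vertices $0$ and $4e_j$. The routine (3:1) gives, to two decimals,

$$z_3=(0,\ 1.36,\ 0.83,\ 1.09),\qquad z_2=(0,\ 2.04,\ 0.83,\ 0),\qquad z_1=(0,\ 0,\ 0.83,\ 0).$$

The order is therefore $3,2,4,1$, and its estimates are

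$$x_1=(0,0,\tfrac56,0),\qquad x_2=(0,\tfrac95,\tfrac56,0),\qquad x_3=(0,\tfrac{15}{11},\tfrac56,\tfrac{12}{11}).$$

The lengths of the error vectors are as follows.

| Step | Order 1, 2, 3, 4 | Order 3, 2, 4, 1 |
|---|---|---|
| 0 | 2.00 | 2.00 |
| 1 | 2.65 | 1.74 |
| 2 | 4.69 | 1.63 |
| 3 | 6.48 | 1.08 |
| 4 | 0 | 0 |

Here the change of order removes the growth altogether. This cannot be done in general: by section 7, for every $n\ge3$ there are systems in which the first step lengthens the error, whichever unknown is taken first.
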